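\documentclass{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Non-semicircular lifts of random regular graphs: square complexes, flats, and degrees between $\sqrt n$ and $o(n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether the semicircle law of a random $(q_n+1)$-regular graph on $n$ vertices is inherited by all of its finite lifts. Gong, Li and Liu showed that it is when $q_n\to\infty$ and $q_n=n^{o(1)}$. We show that it is not when $c\sqrt n\le q_n=o(n)$, for any fixed $c>0$. If $\sqrt n\log^3n\le q_n=o(n)$, we construct finite lifts whose normalized spectral measures converge in probability, in $p$-Wasserstein distance for every $p\in[1,\infty)$, to the classical convolution of two semicircle distributions. This limit is impossible when $q_n\to\infty$ and $q_n=o(\sqrt n)$. The main step is to remove all flats from a random square complex by deleting a small proportion of its squares. The lifts then come from the residual finiteness theorem of Wise and Agol.
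\end{abstract}

\section{Introduction}

A regular graph with few short cycles has nearly the same eigenvalue distribution as a tree. Let $G$ be a $(q+1)$-regular graph on $n$ vertices with adjacency matrix $A$, and let
$$\mu(G):=\frac1n\sum_{k=1}^n\delta_{q^{-1/2}\lambda_k(A)}$$
be its normalized spectral measure. For locally tree-like graphs, this measure approaches the Kesten-McKay distribution if $q$ is fixed \cite{McKay}, and the semicircle distribution
$$d\mu_\infty(x)=\frac1{2\pi}\sqrt{4-x^2}\,\mathbf 1_{|x|\le2}\,dx$$
if $q$ tends to infinity \cite{DP}.

Passing to a lift cannot increase the number of closed walks per vertex, so one expects these laws to pass from a graph to all of its lifts. Gong, Li and Liu confirm this in two situations, and do so for arbitrary unitary colors, of which lifts are a special case. For fixed degree, weak convergence to the Kesten-McKay distribution is inherited by every sequence of colors \cite[Theorem 3.2]{GLL}. For random $(q_n+1)$-regular graphs $G_n$ with $q_n\to\infty$ and $q_n=n^{o(1)}$, almost surely every sequence of colors obeys the semicircle law \cite[Theorem 4.1 and Corollary 4.2]{GLL}.

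By a theorem of Tran, Vu and Wang \cite{TVW}, the measure $\mu(G_n)$ itself converges weakly to $\mu_\infty$ in the much larger range $q_n\to\infty$, $q_n=o(n)$. It is natural to ask whether \emph{all lifts of $G_n$ obey the semicircle law throughout this range}. We have not found this question in the literature. The related results known to us concern random lifts of a fixed graph \cite{BC,HX}, or unitary colors at fixed degree \cite[Section 6]{Ma}.

In this paper, we show that the answer is negative. Let $\xi$ and $\zeta$ be independent semicircular random variables of mean $0$ and variance $1/2$. If $\sqrt n\log^3n\le q_n=o(n)$, then $G_n$ has a finite lift $\widehat G_n$ such that
$$\mu(\widehat G_n)\longrightarrow\text{law of }\xi+\zeta$$
in probability, in the Wasserstein distance $W_p$ for every $p\in[1,\infty)$ (see Theorem \ref{thm:main}). The limit has support $[-2\sqrt2,2\sqrt2]$ and fourth moment $5/2$, whereas $\mu_\infty$ has fourth moment $2$. Unitary colors give a one-parameter family of further limits. At the level of the fourth moment, the order $\sqrt n$ is sharp (see Theorem \ref{thm:threshold}). If $q_n\to\infty$ and $q_n=o(\sqrt n)$, then all colors have fourth moment $2+o(1)$ with high probability. If $c\sqrt n\le q_n=o(n)$, then with high probability some lift has a truncated fourth moment exceeding $2$ by a constant. We do not decide whether higher moments can break the weak semicircle law when $q_n=n^\alpha$ with $0<\alpha<1/2$.

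The construction is as follows. We call half of the edges of $G_n$ horizontal and the others vertical, and we glue squares onto alternating $4$-cycles so that almost every pair of incident edges of different kinds lies in exactly one square. On the universal cover of this complex, the horizontal and vertical adjacency operators almost commute, which produces the law of $\xi+\zeta$. The difficulty is to replace this infinite cover by a finite one. If every such pair lay in a square, the fundamental group would be a lattice in a product of two trees, and such lattices need not be residually finite \cite{BM,WiseCSC}. In Section \ref{sec:flats}, we prove that deleting a small proportion of the squares makes the group hyperbolic (see Theorem \ref{thm:flats}). It is then residually finite by the theorem of Wise \cite{Wise} and Agol \cite{Agol}. The spectral consequences are derived in Section \ref{sec:lifts}.

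To change the limiting measure we need on the order of $q^2$ squares per vertex, which is the square root of the number of walks of length four. In the language of random groups, this is the critical density $1/2$. For the related square model of random groups, Odrzyg\'o\'zd\'z proves hyperbolicity below density $1/2$ and residual finiteness below density $3/10$ \cite{Odr1,Odr2}. We cannot afford to lose a power of $q$, so we count the possible images of a flat plane directly.

\section{Preliminaries}

All graphs are simple. We write $G_n\in G(n,q+1)$ for a uniformly random $(q+1)$-regular graph on $[n]=\{1,\dots,n\}$, where $q=q_n$ and $n(q+1)$ is even. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$. Throughout, $n$ is large and
$$L:=\log^5n.$$

\subsection{Lifts and unitary colors}

A \emph{unitary color} $\sigma$ of dimension $N$ on a $(q+1)$-regular graph $G$ assigns a matrix $\sigma(x,y)\in U(N)$ to each directed edge, with $\sigma(y,x)=\sigma(x,y)^{-1}$. Let $A^\sigma$ be the Hermitian block matrix with blocks $\sigma(x,y)$ on the edges and zero blocks elsewhere. Following \cite{GLL}, we denote the empirical eigenvalue distribution of $q^{-1/2}A^\sigma$ by $\mu(G,\sigma)$. If all $\sigma(x,y)$ are permutation matrices, then $A^\sigma$ is the adjacency matrix of an $N$-sheeted covering graph, or \emph{lift}, of $G$. Every finite lift arises in this way.

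We will use the fact that convergence of all moments to those of a compactly supported probability measure implies convergence in $W_p$ for every $p\in[1,\infty)$, see \cite[Lemma 2.8]{GLL}.

\subsection{Square complexes and flats}

\begin{definition}
A \emph{VH-graph} is a graph in which every edge is labelled horizontal or vertical. A \emph{corner} at a vertex $x$ consists of one horizontal and one vertical edge at $x$. A \emph{square} is a $4$-cycle with alternating labels. A \emph{packing} is a set of squares no two of which share a corner.
\end{definition}

We denote the number of corners of a finite VH-graph $G$ by $C(G)$. Every packing $\mathcal S$ satisfies $4|\mathcal S|\le C(G)$. Let $e_1,e_2$ be the standard basis of $\mathbb Z^2$.

\begin{definition}
A \emph{flat} of a packing $\mathcal S$ is a map $\Phi$ from $\mathbb Z^2$ to the vertex set such that, for every $z\in\mathbb Z^2$:
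\begin{itemize}
\item[(i)] $\Phi(z),\Phi(z+e_1),\Phi(z+e_1+e_2),\Phi(z+e_2)$ are the consecutive vertices of a square of $\mathcal S$, the first edge being horizontal;
\item[(ii)] $\Phi(z+e_i)\ne\Phi(z-e_i)$ for $i=1,2$.
\end{itemize}
\end{definition}

Let $G$ be a finite connected VH-graph with a packing $\mathcal S$. Let $X$ be the complex obtained by gluing a Euclidean unit square onto each member of $\mathcal S$. We write $\widetilde X$ for its universal cover and $\widetilde G$ for the $1$-skeleton of $\widetilde X$. Then $\widetilde G$ is a VH-graph which covers $G$.

\begin{lemma}\label{lem:geometry}
\begin{itemize}
\item[(i)] The horizontal edges of $\widetilde G$ form a forest, and so do the vertical edges. A horizontal tree and a vertical tree have at most one common vertex.
\item[(ii)] If $\mathcal S$ has no flat, then $\pi_1X$ is residually finite.
\end{itemize}
\end{lemma}

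\begin{proof}
The vertex links of $X$ are bipartite, and they have no multiple edges because $\mathcal S$ is a packing. Hence $X$ is nonpositively curved and $\widetilde X$ is CAT(0), see \cite[Chapter II.5]{BH}. Two distinct edges with the same label at a vertex are at distance at least $\pi$ in the link. A non-backtracking walk that uses only one label is therefore a local geodesic, and so it is the unique geodesic between its endpoints. This proves (i).

For (ii), we use two known theorems. First, a cocompact CAT(0) square complex is hyperbolic unless it contains a combinatorially and isometrically embedded square-tiled plane \cite[Theorem 3.1]{Genevois}. In such a plane all edges of one direction are horizontal and all edges of the other are vertical. Its projection to $G$ is locally injective, so it would be a flat of $\mathcal S$. Thus $\pi_1X$ is hyperbolic. Second, if the fundamental group of a compact nonpositively curved square complex is hyperbolic, then it is residually finite. This is due to Wise \cite{Wise} for complexes with horizontal and vertical labels as here (see \cite[Theorem 2.1]{PW}), and to Agol \cite{Agol} in general.
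\end{proof}

\subsection{Random packings}

Let $G^\gamma$ be the random VH-graph on $[n]$ in which each pair of vertices is, independently, a horizontal edge with probability $\gamma$, a vertical edge with probability $\gamma$, and a non-edge otherwise.

\begin{lemma}\label{lem:coupling}
Suppose that $q/\log n\to\infty$ and $q=o(n)$. There are $\gamma=(\frac12+o(1))q/n$, a coupling of $G^\gamma$ with $G_n\in G(n,q+1)$, and a labelling of $G_n$ such that w.h.p. the following hold: $G^\gamma$ is a labelled subgraph of $G_n$, the graph $G_n$ is connected, and every vertex of $G_n$ has $(\frac12+o(1))q$ horizontal edges.
\end{lemma}

\begin{proof}
By Dudek, Frieze, Ruci\'nski and \v Sileikis \cite[Theorem 1]{DFRS}, there is a coupling in which $G_n$ w.h.p. contains a uniformly random graph with a prescribed number $(1-o(1))nq/2$ of edges. Hence it can be made to contain w.h.p. a binomial random graph with edge probability $2\gamma=(1-o(1))q/n$. Label the edges of the latter by fair coins, and call all other edges of $G_n$ horizontal. W.h.p. $G^\gamma$ is connected and, by the Chernoff bound, has $(1+o(1))n\gamma$ edges of each label at each vertex. Only $o(q)$ edges at each vertex remain.
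\end{proof}

\begin{definition}
A random packing $\mathcal S$ of $G^\gamma$ is \emph{spread} if there is a number $\rho\le\min\{1,1/(n\gamma^2)\}$ such that
\begin{equation}\label{eq:spread}
\mathbf P(Y\subset\mathcal S)\le\gamma^{e(Y)}\rho^{|Y|}
\end{equation}
for every packing $Y$ of at most $4L$ squares with vertices in $[n]$. Here $e(Y)$ is the number of edges used by $Y$, and the probability includes the choice of $G^\gamma$.
\end{definition}

\begin{lemma}\label{lem:packings}
\begin{itemize}
\item[(i)] Fix $\eta>0$. If $n\gamma^2/L\to\infty$, then $G^\gamma$ has a spread packing $\mathcal S$ such that $4|\mathcal S|\ge(1-\eta)n^3\gamma^2$ with probability at least $1-\eta$.
\item[(ii)] Fix $0<\varepsilon\le1/8$. If $n\gamma^2\ge\varepsilon$, then $G^\gamma$ has a spread packing $\mathcal S$ such that $|\mathcal S|\ge\varepsilon n^3\gamma^2/9$ w.h.p.
\end{itemize}
\end{lemma}

Part (i) comes from R\"odl's nibble method \cite{Rodl,AKS}, and part (ii) from the deletion method. Since we need the precise bound \eqref{eq:spread}, we give the proofs in Appendix \ref{app:nibble} and Appendix \ref{app:deletion}.

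\section{Random packings without flats}\label{sec:flats}

In this section, we prove that a spread packing is close to one that has no flat.

\begin{theorem}\label{thm:flats}
Let $\mathcal S$ be a spread packing of $G^\gamma$, and fix $0<\eta<1/2$. Then w.h.p. $\mathcal S$ contains a packing without flats of size at least $(1-2\eta)|\mathcal S|-n$.
\end{theorem}

After a random deletion of squares, a large box in any remaining flat has a small image. This image contains a piece with very little boundary, which we call a patch. We show that patches are so rare that all of them can be deleted. The first moment computation gains only a factor $1-\eta$ per vertex, so it requires a count of patches with no factor exponential in their size.

\subsection{Counting patches}

A \emph{star} at a vertex $x$ is a set of four squares which contain, respectively, the four corners formed by two horizontal and two vertical edges at $x$.

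\begin{definition}
A \emph{patch} is a packing $Y$ such that:
\begin{itemize}
\item[(i)] the edges of $Y$ form a connected graph with at most $L$ vertices;
\item[(ii)] $Y$ is the union of $\ell\ge1$ stars at $\ell$ distinct vertices, called the \emph{centers};
\item[(iii)] at most $\ell/\log^2n$ vertices of $Y$ are not centers.
\end{itemize}
\end{definition}

A patch has at most $4L$ squares. For each isomorphism type of patch, fix one choice of centers and stars. Let $a(x)$ be the number of edges of $Y$ at $x$. We call $x$ \emph{regular} if it is a center and $a(x)=4$, and \emph{irregular} otherwise. Since $Y$ is a packing, a regular vertex lies only in the four squares of its star. The \emph{defect} of $Y$ is
$$s:=\sum_{x\ \mathrm{irregular}}a(x).$$

\begin{lemma}\label{lem:count}
There is an absolute constant $K$ such that the number of isomorphism types of patches of defect $s$ is at most $L^{K(s+1)}$.
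\end{lemma}

We deduce this from a statement about almost commuting involutions. Involutions may have fixed points.

\begin{lemma}\label{lem:involutions}
Let $M\ge2$ and $k\ge1$. Consider a set $\Omega$ of at most $M$ points, four involutions $\alpha_0,\alpha_1,\beta_0,\beta_1$ of $\Omega$, and a subset $B$ of at most $k$ points, such that
\begin{itemize}
\item[(a)] $\alpha_i\beta_j\omega=\beta_j\alpha_i\omega$ for all $i,j\in\{0,1\}$ and all $\omega\notin B$;
\item[(b)] every orbit of the group generated by the four involutions meets $B$.
\end{itemize}
Up to isomorphism, there are at most $M^{O(k)}$ such structures, with an absolute implied constant.
\end{lemma}

\begin{proof}
Call the orbits of $\langle\alpha_0,\alpha_1\rangle$ \emph{rows}. A row is an alternating path or cycle, so there are $O(M)$ isomorphism types of rows. Call a row \emph{marked} if it meets $B$. There are at most $k$ marked rows, and hence $M^{O(k)}$ possibilities for these rows together with $B$.

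By (a), each $\beta_j$ maps an unmarked row isomorphically onto a row. Join distinct unmarked rows $R,R'$ by an edge labelled $j$ if $\beta_jR=R'$. Each row has at most one edge of each label. By (b), each component of this graph contains a row $R_1$ such that $R_0:=\beta_jR_1$ is marked for some $j$. Then $R_1$ has no edge labelled $j$, so the component is a path $R_1,\dots,R_t$ with alternating labels. The pair $(R_0,j)$ determines $R_1$, so there are at most $2k$ components.

Along such a path, the maps $\beta_0,\beta_1$ identify each of $R_1,\dots,R_t$ with a copy of $R_0$. The data $(R_0,j,t)$ therefore describe these rows and all four involutions on them, except for one of $\beta_0,\beta_1$ on $R_t$. This last map is an isomorphism of rows, so it is determined by the image of one point. All components together have $M^{O(k)}$ descriptions.

It remains to describe $\beta_0,\beta_1$ on the marked rows. Specify their values on $B\cup\alpha_0B\cup\alpha_1B$, in at most $M^{6k}$ ways. Any other point of a marked row has the form $\alpha_i\omega$, where $\omega\notin B$ is closer to $B$ along the row. The identity $\beta_j\alpha_i\omega=\alpha_i\beta_j\omega$ then determines the remaining values by induction.
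\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
Let $Y$ be a patch of defect $s$. Call a square \emph{bad} if it has an irregular vertex. We claim that there are at most $3s$ bad squares. A square with no regular vertex belongs to the star of an irregular center. There are at most $s/5$ such centers, and so at most $s$ such squares. Any other bad square has an edge joining a regular vertex to an irregular one. There are at most $s$ such edges, and each lies in exactly two squares. This proves the claim.

Let $\Omega$ be the set of pairs $(Q,x)$ with $Q\in Y$ and $x$ a vertex of $Q$. Then $|\Omega|\le16L$. Let $\alpha_0$ (resp., $\beta_0$) keep $Q$ and move $x$ along the horizontal (resp., vertical) edge of $Q$ at $x$. If $x$ is regular, let $\alpha_1$ (resp., $\beta_1$) keep $x$ and replace $Q$ by the other square containing the vertical (resp., horizontal) edge of $Q$ at $x$. If $x$ is irregular, let $\alpha_1$ and $\beta_1$ fix $(Q,x)$. These maps are involutions. Let $B$ consist of the pairs with $Q$ bad, together with one arbitrary pair, so that $|B|\le12s+1$.

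We check (a) at a pair $(Q,x)\notin B$, so all vertices of $Q$ are regular. Both $\alpha_0\beta_0$ and $\beta_0\alpha_0$ move $x$ to the opposite vertex of $Q$. Both $\alpha_1\beta_1$ and $\beta_1\alpha_1$ replace $Q$ by the opposite square of the star at $x$. If $xy$ is the horizontal edge of $Q$ at $x$ and $Q'$ is the other square containing it, then both $\alpha_0\beta_1$ and $\beta_1\alpha_0$ give $(Q',y)$. The case of $\alpha_1$ and $\beta_0$ is symmetric.

For (b), suppose that an orbit avoids $B$. With $(Q,x)$ it contains all pairs with square $Q$, and also all pairs with vertex $x$, since $x$ is regular. As $Y$ is connected, the orbit is all of $\Omega$. This contradicts $B\neq\emptyset$.

By Lemma \ref{lem:involutions}, there are $L^{O(s+1)}$ possibilities for this structure. The squares of $Y$ are the orbits of $\langle\alpha_0,\beta_0\rangle$, with horizontal and vertical sides given by $\alpha_0$ and $\beta_0$. To recover $Y$, it suffices to know which pairs have the same vertex. The regular vertices are the orbits of $\langle\alpha_1,\beta_1\rangle$ of size four. At most $12s$ pairs remain, and they can be partitioned into vertices in at most $(16L)^{12s}$ ways.
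\end{proof}

\subsection{Removing the flats}

\begin{lemma}\label{lem:patch}
Let $m=\lceil\log^3n\rceil$. If a packing has a flat $\Phi$ which takes at most $L$ values on $\{-m,\dots,m\}^2$, then it contains a patch.
\end{lemma}

\begin{proof}
Let $U_j=\Phi(\{-j,\dots,j\}^2)$. There is $0\le j<m$ with
$$|U_{j+1}\setminus U_j|\le|U_j|/\log^2n,$$
since otherwise $|U_m|\ge(1+\log^{-2}n)^m\ge\sqrt n>L$. For each $x\in U_j$, choose one preimage $z\in\{-j,\dots,j\}^2$. By the definition of a flat, the four unit cells around $z$ are mapped onto a star at $x$. The union of these stars has all its vertices in $U_{j+1}\subset U_m$, and its set of centers is $U_j$. In at least one connected component of the union, the ratio of non-centers to centers is at most $1/\log^2n$. That component is a patch.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flats}]
Keep each square of $\mathcal S$ independently with probability $1-\eta$, and call the result $\mathcal S'$. By Chebyshev's inequality, conditionally on $\mathcal S$, we have w.h.p.
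\begin{equation}\label{eq:size}
|\mathcal S'|\ge(1-2\eta)|\mathcal S|-n/2.
\end{equation}

We first show that w.h.p. every flat of $\mathcal S'$ satisfies the hypothesis of Lemma \ref{lem:patch}. Condition on $\mathcal S$. Since a corner lies in at most one square, the restriction of a flat of $\mathcal S$ to $\{-m,\dots,m\}^2$ is determined by its values on the bottom row and the left column. So there are at most $n^{4m+1}$ such restrictions. A restriction with more than $L$ values uses more than $L/4$ distinct squares. The probability that some such restriction survives in $\mathcal S'$ is at most
$$n^{4m+1}(1-\eta)^{L/4}\le\exp\left(O(\log^4n)-\tfrac\eta4\log^5n\right)\longrightarrow0.$$

Next we count the patches in $\mathcal S'$. The packing $\mathcal S'$ satisfies \eqref{eq:spread} with $\rho'=(1-\eta)\rho$ in place of $\rho$. Fix a patch $Y$ with $\ell$ centers and defect $s$, and let $f(x)$ be the number of its squares at $x$. Since $e(Y)=\sum_xa(x)/2$ and $|Y|=\sum_xf(x)/4$, the expected number of copies of $Y$ in $\mathcal S'$ is at most
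$$\prod_xw(x),\qquad w(x):=n\,\gamma^{a(x)/2}(\rho')^{f(x)/4}.$$
Every edge of $Y$ at $x$ lies in a square, and a square at $x$ contains two such edges. Thus $f(x)\ge a(x)/2$ at every vertex, and $f(x)-4\ge(a(x)-4)/2$ at a center. Moreover, $\rho'\le\rho\le1$ and $\gamma^{1/2}\rho^{1/8}\le(\gamma^2\rho)^{1/8}\le n^{-1/8}$. Hence
$$w(x)\le n^{1-a(x)/8}$$
if $x$ is not a center, and
$$w(x)\le n\gamma^2\rho'\cdot n^{-(a(x)-4)/8}\le(1-\eta)\,n^{-(a(x)-4)/8}$$
if $x$ is a center. An irregular center has $a(x)\ge5$, so $a(x)-4\ge a(x)/5$. Therefore, for large $n$,
$$\prod_xw(x)\le(1-\eta)^\ell\,n^{\ell/\log^2n}\,n^{-s/40}=\left((1-\eta)e^{1/\log n}\right)^\ell n^{-s/40}\le n^{-s/40}.$$
By Lemma \ref{lem:count}, the expected number of patches in $\mathcal S'$ is at most
$$\sum_{s\ge0}L^{K(s+1)}n^{-s/40}\le2L^K.$$
By Markov's inequality, w.h.p. at most $n/2$ squares of $\mathcal S'$ belong to a patch.

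Delete all these squares. By \eqref{eq:size}, the remaining packing has the required size, and it contains no patch. Any flat of it would be a flat of $\mathcal S'$, so Lemma \ref{lem:patch} would produce a patch in it. Hence it has no flat.
\end{proof}

\section{Lifts of random regular graphs}\label{sec:lifts}

\subsection{From packings to finite lifts}

Let $G$ be a connected $(q+1)$-regular VH-graph on $[n]$ with a packing $\mathcal S$. Let $H$ and $V$ be the horizontal and vertical adjacency operators of $\widetilde G$, and put $h=q^{-1/2}H$ and $v=q^{-1/2}V$. A forest of maximum degree at most $q+1$ has norm at most $2\sqrt q$. So Lemma \ref{lem:geometry} gives
$$\|h\|\le2,\qquad\|v\|\le2.$$
Choose a vertex $\tilde x$ of $\widetilde G$ above each $x\in[n]$. For a polynomial $P$ in two noncommuting variables, define
$$\tau(P):=\frac1n\sum_{x\in[n]}\langle\mathbf 1_{\tilde x},P(h,v)\mathbf 1_{\tilde x}\rangle.$$
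Let $\widetilde\mu$ be the average of the spectral measures of $h+v$ at the vectors $\mathbf 1_{\tilde x}$. It is supported in $[-4,4]$. The next lemma is the usual approximation along finite covers, as in L\"uck \cite{Luck}.

\begin{lemma}\label{lem:finite}
Suppose that $\mathcal S$ has no flat. For each $k$ there is a connected finite lift $G^{(k)}$ of $G$, with horizontal and vertical adjacency matrices $H_k$ and $V_k$, such that the normalized trace of $P(q^{-1/2}H_k,q^{-1/2}V_k)$ equals $\tau(P)$ whenever $\deg P\le k$. In particular, $\tau$ is a trace, and $\mu(G^{(k)})$ converges weakly to $\widetilde\mu$ as $k\to\infty$.
\end{lemma}

\begin{proof}
Only finitely many nontrivial elements of $\pi_1X$ move one of the vertices $\tilde x$ by a distance at most $k$. By Lemma \ref{lem:geometry}, some normal subgroup $\Gamma_k$ of finite index contains none of them. Put $G^{(k)}=\Gamma_k\backslash\widetilde G$. A walk of length at most $k$ from $\tilde x$ is closed if and only if its image in $G^{(k)}$ is closed. Since $\Gamma_k$ is normal, the deck transformations of $G^{(k)}$ act transitively on each fiber, and they preserve labels. This gives the identity for traces. The remaining assertions follow by letting $k\to\infty$.
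\end{proof}

Recall that $\xi$ and $\zeta$ are independent centered semicircular variables of variance $1/2$.

\begin{lemma}\label{lem:commute}
Consider a sequence of pairs $(G,\mathcal S)$ as above, with $q\to\infty$. Suppose that all horizontal degrees are $(\frac12+o(1))q$, uniformly, and that $C(G)-4|\mathcal S|=o(nq^2)$. Then $\tau(P)\to\mathbb EP(\xi,\zeta)$ for every $P$.
\end{lemma}

\begin{proof}
The vector $HV\mathbf 1_{\tilde x}$ counts the walks from $\tilde x$ which take a vertical and then a horizontal step. Two such walks have different endpoints. Otherwise their two middle vertices would lie in a common vertical tree and in a common horizontal tree, contrary to Lemma \ref{lem:geometry}. So $HV\mathbf 1_{\tilde x}$ has entries in $\{0,1\}$, and $\sum_x\|HV\mathbf 1_{\tilde x}\|^2=C(G)$. The same holds for $VH$.

A square of $\mathcal S$ at $x$ lifts to a square at $\tilde x$, whose opposite vertex lies in the supports of both $HV\mathbf 1_{\tilde x}$ and $VH\mathbf 1_{\tilde x}$. Distinct squares share no corner, so they give distinct walks and hence distinct opposite vertices. It follows that
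\begin{equation}\label{eq:commutator}
\frac1n\sum_x\|(hv-vh)\mathbf 1_{\tilde x}\|^2\le\frac{2(C(G)-4|\mathcal S|)}{nq^2}\longrightarrow0.
\end{equation}
Since $\tau$ is a trace and $\|h\|,\|v\|\le2$, the Cauchy-Schwarz inequality and \eqref{eq:commutator} show that exchanging two adjacent letters of a fixed word changes its value under $\tau$ by $o(1)$. It thus suffices to treat the words $h^av^b$.

By Lemma \ref{lem:geometry}, the supports of $h^a\mathbf 1_{\tilde x}$ and $v^b\mathbf 1_{\tilde x}$ can meet only at $\tilde x$. Hence
$$\langle\mathbf 1_{\tilde x},h^av^b\mathbf 1_{\tilde x}\rangle=\langle\mathbf 1_{\tilde x},h^a\mathbf 1_{\tilde x}\rangle\,\langle\mathbf 1_{\tilde x},v^b\mathbf 1_{\tilde x}\rangle.$$
A tree has no closed walk of odd length. If all its degrees are $(\frac12+o(1))q$, then it has $(1+o(1))\frac1{r+1}\binom{2r}r(q/2)^r$ closed walks of length $2r$ at each vertex. So the two factors converge, uniformly in $x$, to $\mathbb E\xi^a$ and $\mathbb E\zeta^b$.
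\end{proof}

\subsection{Non-semicircular limits}

For $t\in[0,1]$, let $\nu_t$ be the law of
$$\pm\sqrt{\xi^2+\zeta^2+2t\xi\zeta},$$
where the sign is fair and independent of $(\xi,\zeta)$. In particular, $\nu_1$ is the law of $\xi+\zeta$. The fourth moment of $\nu_t$ is $\frac32+t^2$, and the largest point of its support is $2\sqrt{1+t}$. So no $\nu_t$ equals $\mu_\infty$.

\begin{theorem}\label{thm:main}
Let $G_n\in G(n,q_n+1)$ with $\sqrt n\log^3n\le q_n=o(n)$.
\begin{itemize}
\item[(i)] One can choose a finite lift $\widehat G_n$ of $G_n$, connected whenever $G_n$ is, such that $W_p(\mu(\widehat G_n),\nu_1)\to0$ in probability for every $p\in[1,\infty)$.
\item[(ii)] For each $t\in[0,1]$, one can choose a finite-dimensional unitary color $\sigma_n$ on $G_n$ such that $W_p(\mu(G_n,\sigma_n),\nu_t)\to0$ in probability for every $p\in[1,\infty)$.
\end{itemize}
\end{theorem}

\begin{proof}
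For a $(q+1)$-regular graph $G$ on $[n]$, let $\Delta(G)$ be the minimum, over all labellings of $G$ and all packings $\mathcal S$ without flats, of
$$\max_x\left|\frac{\deg_H(x)}q-\frac12\right|+\frac{C(G)-4|\mathcal S|}{nq^2},$$
where $\deg_H$ is the horizontal degree. We claim that $\Delta(G_n)\to0$ in probability.

Fix $0<\eta<1/3$ and use the coupling of Lemma \ref{lem:coupling}. W.h.p. the first term is $o(1)$ and
$$C(G_n)=(\tfrac14+o(1))nq^2=(1+o(1))n^3\gamma^2.$$
Since $n\gamma^2\ge(\frac14+o(1))\log^6n$, Lemma \ref{lem:packings}(i) applies. Together with Theorem \ref{thm:flats}, it gives, with probability at least $1-\eta-o(1)$, a packing of $G_n$ without flats which covers at least $(1-3\eta-o(1))n^3\gamma^2$ corners. In that case $\Delta(G_n)\le\eta$ for large $n$. As $\eta$ is arbitrary, the claim follows.

The graph $G_n$ is connected w.h.p., and otherwise we take the trivial lift and color. If it is connected, choose a labelling and a packing which attain $\Delta(G_n)$, and let $\widehat G_n$ be the lift given by Lemma \ref{lem:finite} with $k=n$. Let $\hat h$ and $\hat v$ be its horizontal and vertical adjacency matrices divided by $\sqrt q$, and let $\mathrm{tr}$ denote the normalized trace. By Lemma \ref{lem:commute}, for every $P$,
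\begin{equation}\label{eq:joint}
\mathrm{tr}\,P(\hat h,\hat v)\longrightarrow\mathbb EP(\xi,\zeta)\quad\text{in probability}.
\end{equation}
In particular, the moments of $\mu(\widehat G_n)$ converge in probability to those of $\nu_1$. Every subsequence has a further subsequence along which all of them converge almost surely. Since $\nu_1$ has compact support, this proves (i).

For (ii), let $\Pi$ be the permutation color that defines $\widehat G_n$, and consider the reflections
$$J=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad J_t=\begin{pmatrix}t&\sqrt{1-t^2}\\\sqrt{1-t^2}&-t\end{pmatrix}.$$
Put $\sigma_n=\Pi\otimes J$ on horizontal edges and $\sigma_n=\Pi\otimes J_t$ on vertical edges. This is a unitary color because $J^2=J_t^2=I$, and
$$q^{-1/2}A^{\sigma_n}=\hat h\otimes J+\hat v\otimes J_t.$$
Expanding the $r$th power and using \eqref{eq:joint}, we find that the $r$th moment of $\mu(G_n,\sigma_n)$ converges in probability to $\mathbb E\,\mathrm{tr}(\xi J+\zeta J_t)^r$. The matrix $\xi J+\zeta J_t$ has trace zero and square $(\xi^2+\zeta^2+2t\xi\zeta)I$. So this limit is the $r$th moment of $\nu_t$, and (ii) follows as before.
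\end{proof}

\begin{remark}
Since $\nu_1$ gives positive mass to $\{|x|>2\}$, w.h.p. a fixed positive proportion of the eigenvalues of $\widehat G_n$ lie outside the Ramanujan interval $[-2\sqrt{q_n},2\sqrt{q_n}]$. For $G_n$ itself this proportion tends to zero in probability. The proof gives no bound on the number of sheets of $\widehat G_n$.
\end{remark}

\subsection{The threshold for the fourth moment}

Let $\varphi(x)=\min\{x^4,256\}$. This function is bounded and $256$-Lipschitz, and $\int\varphi\,d\mu_\infty=2$. Unlike $x^4$, it is insensitive to a vanishing proportion of large eigenvalues.

\begin{theorem}\label{thm:threshold}
Let $G_n\in G(n,q_n+1)$ with $q_n\to\infty$ and $q_n=o(n)$.
\begin{itemize}
\item[(i)] If $q_n=o(\sqrt n)$, then
$$\sup_\sigma\left|\int_{\mathbb R}x^4\,d\mu(G_n,\sigma)-2\right|\longrightarrow0\quad\text{in probability},$$
where the supremum is over all unitary colors of all finite dimensions.
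\item[(ii)] If $q_n\ge c\sqrt n$ for a fixed $0<c\le1$, then w.h.p. $G_n$ has a connected finite lift $\widehat G_n$ with
$$\int_{\mathbb R}\varphi\,d\mu(\widehat G_n)\ge2+\frac{c^2}{80},\qquad\text{and hence}\qquad W_1(\mu(\widehat G_n),\mu_\infty)\ge\frac{c^2}{20480}.$$
\end{itemize}
\end{theorem}

\begin{proof}
At each vertex of a $(q+1)$-regular graph, exactly $(q+1)(2q+1)$ closed walks of length four reduce to the trivial walk by cancelling backtracks. The product of the colors along such a walk is the identity. Every other closed walk of length four traverses a $4$-cycle, and each $4$-cycle accounts for eight of them.

(i) Let $Z_4$ be the number of $4$-cycles of $G_n$. A unitary matrix has normalized trace of modulus at most one. So, for every $\sigma$,
$$\left|\int_{\mathbb R}x^4\,d\mu(G_n,\sigma)-\frac{(q+1)(2q+1)}{q^2}\right|\le\frac{8Z_4}{nq^2}.$$
It is well known that $\mathbb EZ_4=O(q^4)$; see Appendix \ref{app:cycles}. The right side therefore has expectation $O(q^2/n)=o(1)$.

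(ii) Use the coupling of Lemma \ref{lem:coupling}, and put $\varepsilon=c^2/8$. Then $n\gamma^2\ge(\frac14+o(1))c^2\ge\varepsilon$. By Lemma \ref{lem:packings}(ii) and Theorem \ref{thm:flats} with $\eta=1/4$, w.h.p. $G_n$ is connected and has a packing $\mathcal S$ without flats such that
$$|\mathcal S|\ge\frac{\varepsilon n^3\gamma^2}{18}-n=(1+o(1))\frac{\varepsilon nq^2}{72}.$$
The squares of $\mathcal S$ lift to $4$-cycles of $\widetilde G$, and $\widetilde\mu$ is supported in $[-4,4]$. Thus
$$\int_{\mathbb R}\varphi\,d\widetilde\mu=\int_{\mathbb R}x^4\,d\widetilde\mu\ge2+\frac{8|\mathcal S|}{nq^2}\ge2+(1+o(1))\frac{c^2}{72}.$$
By Lemma \ref{lem:finite}, we may take $\widehat G_n=G_n^{(k)}$ with $k$ large enough.
\end{proof}

\begin{remark}
By part (i) and the lower semicontinuity of the fourth moment, $\nu_1$ cannot be a weak limit of colored spectral measures of $G_n$ when $q_n\to\infty$ and $q_n=o(\sqrt n)$. So the lower bound on $q_n$ in Theorem \ref{thm:main}(i) is optimal up to the logarithmic factor. Part (i) does not say that all lifts obey the semicircle law in that range. For $q_n=n^\alpha$ with $0<\alpha<1/2$, we leave this open.
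\end{remark}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:packings}(i)}\label{app:nibble}

\begin{proof}
Put $D=n\gamma^2$. Let $\mathcal H_0$ be the $4$-uniform hypergraph whose vertices are the corners of $G^\gamma$ and whose edges are its squares. Packings are exactly the matchings of $\mathcal H_0$. Two corners of a square determine it, so $\mathcal H_0$ is \emph{linear}: two edges share at most one vertex. The degree of a given corner is binomial with parameters $n-3$ and $\gamma^2$. By the Chernoff bound, w.h.p. all degrees of $\mathcal H_0$ are $(1+o(1))D$ and $\mathcal H_0$ has $(1+o(1))n^3\gamma^2$ vertices. If this fails, put $\mathcal S=\emptyset$. Otherwise, condition on $G^\gamma$.

Choose constants $\delta>0$ and $T\in\mathbb N$ such that
$$\kappa:=\delta e^{-4\delta}\sum_{i=0}^{T-1}e^{-\delta i}>1-\frac{\eta^2}4.$$
This holds for $\delta$ small and $T$ large. Note that $\kappa<1$, since $1-e^{-\delta}\ge\delta e^{-\delta}$. Put $D_i=e^{-3\delta i}D$. In round $i=0,\dots,T-1$, select each edge of $\mathcal H_i$ independently with probability $\delta/D_i$. Add to $\mathcal S$ the selected edges that meet no other selected edge. Let $\mathcal H_{i+1}$ be the hypergraph induced on the vertices that lie in no selected edge. Call $\mathcal H_i$ \emph{good} if all its degrees lie within $\varepsilon_iD_i$ of $D_i$, and stop the process as soon as some $\mathcal H_i$ is not good.

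We claim that deterministic $\varepsilon_i=o(1)$ can be chosen so that w.h.p. every $\mathcal H_i$ is good. Suppose that $\mathcal H_i$ is good. For a vertex $x$, let $Z$ count the edges through $x$ that meet no selected edge avoiding $x$. If $x$ survives, its new degree is $Z$. By linearity, an edge through $x$ meets $(3+o(1))D_i$ edges avoiding $x$, so $\mathbb EZ=(1+o(1))D_{i+1}$. The variable $Z$ depends on $O(D^2)$ independent trials, each with success probability $O(1/D)$. Again by linearity, one trial changes $Z$ by at most $4$. The exposure martingale thus has increments at most $4$ and total conditional variance $O(D)$. Freedman's inequality \cite{Freedman} gives
$$\mathbf P\left(|Z-\mathbb EZ|>D^{3/4}\right)\le2e^{-c_0\sqrt D}=o(n^{-3})$$
for a constant $c_0>0$. A union bound over $x$ and induction on $i$ prove the claim.

A vertex of a good $\mathcal H_i$ survives round $i$ with probability $e^{-\delta}+o(1)$, and is covered by $\mathcal S$ in that round with probability $\delta e^{-4\delta}+o(1)$. So the expected proportion of uncovered corners is $1-\kappa+o(1)$. By Markov's inequality, this proportion is at most $\eta/2$ with probability at least $1-\eta/2-o(1)$. This gives the required size.

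Finally, let $Y$ be a matching of $\mathcal H_0$ with $|Y|\le4L=o(D)$. Prescribe for each edge of $Y$ the round in which it enters $\mathcal S$. Suppose that $u_i$ edges are assigned to round $i$, and $t_i$ edges to rounds $i,\dots,T-1$. Then $\mathcal H_i$ must be good and contain these $t_i$ edges. In round $i$, the $u_i$ edges must be selected, and no edge outside $Y$ that meets one of the $t_i$ edges may be selected. By linearity, the number of edges forbidden in this way is at least
$$4t_i(1-\varepsilon_i)D_i-\binom{4t_i}2-t_i=(4-o(1))t_iD_i.$$
The conditional probability of this outcome of round $i$ is therefore at most $(\delta/D_i)^{u_i}e^{-(4-o(1))\delta t_i}$. Multiplying over the rounds and summing over all prescriptions gives
$$\mathbf P(Y\subset\mathcal S\mid G^\gamma)\le\left((1+o(1))\sum_{i=0}^{T-1}\frac\delta{D_i}e^{-4\delta(i+1)}\right)^{|Y|}=\left(\frac{\kappa+o(1)}D\right)^{|Y|}\le D^{-|Y|}.$$
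The graph $G^\gamma$ contains the labelled edges of a given packing $Y$ with probability $\gamma^{e(Y)}$. So \eqref{eq:spread} holds with $\rho=1/D$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:packings}(ii)}\label{app:deletion}

\begin{proof}
Select each square of $G^\gamma$ independently with probability $\rho=\varepsilon/(n\gamma^2)\le1$. Let $\mathcal S$ consist of the selected squares that share no corner with another selected square. Then \eqref{eq:spread} holds. Let $N_1$ be the number of selected squares, and let $N_2$ be the number of unordered pairs of selected squares with a common corner. We have $|\mathcal S|\ge N_1-2N_2$ and
$$\mathbb EN_1=(1+o(1))\frac\varepsilon4n^3\gamma^2,\qquad\mathbb EN_2=(1+o(1))\frac{\varepsilon^2}2n^3\gamma^2.$$
Both variables count copies of a fixed configuration of edges and selected squares. Classify pairs of copies by their overlap. An overlap with $i$ vertices, $j\ge1$ edges and $k$ selected squares contributes $O(1/(n^i\gamma^j\rho^k))$ to the variance divided by the squared mean. Every overlap lies in a copy of $K_{2,3}$. Build it one vertex at a time, starting with the side of size two. The first vertex contributes a factor $n$ to $n^i\gamma^j\rho^k$, and each later vertex contributes one of $n$, $n\gamma$, $n\gamma^2$ and $n\gamma^2\rho$, all of which are at least $\varepsilon$. Hence $n^i\gamma^j\rho^k\ge\varepsilon^4n\to\infty$. By Chebyshev's inequality, w.h.p.
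$$|\mathcal S|\ge\left(\frac\varepsilon4-\varepsilon^2-o(1)\right)n^3\gamma^2\ge\frac\varepsilon9n^3\gamma^2.$$
This completes the proof.
\end{proof}

\subsection{The number of $4$-cycles}\label{app:cycles}

We recall the standard switching argument. Let $d=q+1=o(n)$, let $F$ be a set of at most three pairs of vertices, and let $ab$ be a further pair. In a $d$-regular graph containing $F\cup\{ab\}$, choose a directed edge $xy$ outside $F$ such that $x$ is neither equal nor adjacent to $a$, and $y$ is neither equal nor adjacent to $b$. There are at least $nd-2d(d+1)-6$ choices. Replacing $ab,xy$ by $ax,by$ gives a simple $d$-regular graph containing $F$, and each such graph arises in at most $d^2$ ways. Therefore
$$\mathbf P(F\cup\{ab\}\subset G_n)\le O(d/n)\,\mathbf P(F\subset G_n).$$
A given $4$-cycle is thus present with probability $O(d^4/n^4)$, and $\mathbb EZ_4=O(q^4)$.

\end{document}
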